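# DUALITY AND UNDECIDABILITY IN LINEAR OPTIMIZATION WITH CONVEX SETS AS UNKNOWNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study set optimization problems whose unknowns are compact convex subsets of $\mathbb R^m$. The constraints are finitely many inequalities, for the lower set relation of $\mathbb R^m_+$, between Minkowski sums with rational polyhedral data. For $m=2$, feasibility is decidable in polynomial time, and finitely supported Lagrange multipliers exist without constraint qualification. For every $m\ge3$, feasibility is undecidable. In fact, up to equivalence of sets, every convex and effectively compact family of convex subsets of $\mathbb R^{m-1}$ is the image of a feasible set under a fixed projection. Finally, for $m\ge3$, weak minimality is undecidable even under Slater's condition, and a solution may have Lagrange multipliers none of which is computable.

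**Key words:** *set optimization, duality theory, Minkowski sums, undecidability*

**Mathematics Subject Classification:** *90C29, 90C46, 52A20, 03D35*

---

## 1 Introduction

Set optimization extends vector optimization by comparing whole sets of outcomes. Let $Y=\mathbb R^m$ be ordered by the cone $K=\mathbb R^m_+$. Following Kuroiwa [11], one writes $A\le^l B$ when $B\subset A+K$. Sets can also be added and multiplied by nonnegative numbers, so $2^Y$ has linear programs of its own:

$$(LSP)\qquad\begin{cases}\text{Optimize}\quad B_0+\sum_{j=1}^n a_{0j}A_j\\[2pt] \text{subject to}\quad B_i+\sum_{j=1}^n a_{ij}A_j\ \le^l\ B'_i+\sum_{j=1}^n a'_{ij}A_j,\quad i=1,\dots,r.\end{cases}$$

The unknowns $A_1,\dots,A_n$ are nonempty compact convex subsets of $Y$. The coefficients are nonnegative rational numbers, and the sets $B_i,B_i'$ are polytopes given by their rational vertices. We call the list of constraints a *linear system*.

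Hernández and Rodríguez-Marín [5] built a duality theory for set optimization on a Lagrangian whose values are sums of two sets. They proved that a weakly minimal solution has a linear multiplier if the problem is convex, Slater's condition holds and the optimal set has a least element. For other Lagrangians see [4, 6]. These results extend the duality of convex programming. Of a linear problem one expects more. In linear programming, and in linear vector optimization [7], multipliers need no constraint qualification, and they are finite objects that can be computed and checked.

The comparison of production sets, which motivates [5], leads to (LSP) as soon as those sets have to be designed. Let $A_j$ be the set of cost vectors that a plant of type $j$ will be able to realize. A firm with $a_j$ plants of each type can realize $\sum_j a_jA_j$. The inequality $\sum_j a_jA_j\le^l B$ asks it to match every plan in $B$. The inequality $B\le^l A_j$ says that a plant cannot outperform the technology $B$, and $A_1+A_2\le^l A_3+A_4$ compares two firms.

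Our purpose is to determine whether the duality of linear programming survives for (LSP). For $m=2$ it does (Theorem 3.1). For every $m\ge3$ we prove the following.

- Linear systems describe all convex families of compact convex subsets of $\mathbb R^{m-1}$ that are effectively compact. These families are exactly the images, under one fixed projection and up to the equivalence defined by $\le^l$, of the solutions of a linear system that lie in a given cube (Theorem 5.3).
- No algorithm decides whether a linear system has a solution. This remains true for every closed pointed convex cone in place of $K$, and in particular for plain inclusion (Corollary 5.4).
- Under all the hypotheses of the multiplier rule of [5], weak minimality admits no complete system of finite checkable certificates. There is such a problem in which the solution $A_1=\dots=A_n=\{0\}$ has multipliers, but none that is finitely supported or computable (Theorem 6.1 and Corollary 6.2).

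These results depend on the unknowns being sets. When the unknown is a vector and the objective map has a polyhedral convex graph, there are finite algorithms [14, 15] and finite vectorizations [2], although comparing two projected polytopes is co-NP-complete [10].

We know of two undecidability theorems close to ours. Blondel and Tsitsiklis [1] showed that the boundedness of all products of two matrices is undecidable. This is a question about an invariant convex body, but it involves linear images of the unknown and a large dimension. Jeż and Okhotin [9] encoded computations in equations between sums of sets of natural numbers, where the sets are far from convex. Problem (LSP) involves no linear images, its unknowns and its feasible set are convex, and dimension three suffices.

Several of our tools are classical: support functions as the variables of an extremal problem [8, 12], counter machines [17], shift-invariant constraints on a grid (compare [3]), and recursively inseparable sets as an obstruction to computable separation [16]. The link between them is that, with one extra dimension, convexity alone enforces linear changes of variable (Lemma 4.1).

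Section 2 fixes the notation and Section 3 treats the plane. Section 4 translates inequalities on a grid into linear systems. Section 5 contains the representation theorem, and Section 6 deals with multipliers.

## 2 Notations

In any dimension, $e=(1,\dots,1)$, the $e_i$ are the unit vectors, and $|\cdot|$ is the $\ell_1$ norm of a vector or the corresponding operator norm of a matrix. We put $\mathbb N=\{0,1,\dots\}$ and $\Delta=\Delta_m=\{w\in K:|w|=1\}$. Let $\mathcal K_m$ be the family of nonempty compact convex subsets of $\mathbb R^m$. For $A\in\mathcal K_m$ we write

$$\|A\|=\max_{y\in A}\|y\|_\infty,\qquad f_A(w)=\min_{y\in A}\langle w,y\rangle\quad(w\in\mathbb R^m).$$

The function $f_A$ is positively homogeneous, superadditive, and Lipschitz for $|\cdot|$ with constant $\|A\|$. Moreover $f_{aA+bB}=af_A+bf_B$ for $a,b\ge0$, and $f_A\circ T=f_{T^\top A}$ for every matrix $T$. See [19] for these facts and for Blaschke's selection theorem.

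We write $A\ll^l B$ if $B\subset A+\operatorname{int}(K)$, and $A\sim^l B$ if $A\le^l B$ and $B\le^l A$. By separation,

$$A\le^l B\iff f_A\le f_B\text{ on }\Delta,\qquad A\ll^l B\iff f_A<f_B\text{ on }\Delta .$$

Thus a linear system is a finite list of inequalities $\sum_j a_jf_{A_j}\le f_{P}-f_{P'}$ on $K$, with rational $a_j$ of either sign and rational polytopes $P,P'$.

We now place (LSP) in the framework of [5]. Let $X=\mathcal K_m^n$, regarded as a convex set through the functions $f_{A_j}$, and let $F(x)$ be the objective. Let $Z=\mathcal C(\Delta)^r$, with the maximum norm and the pointwise order. Let $G_i(x)\in\mathcal C(\Delta)$ be the function $f$ of the left side of the $i$th constraint minus that of its right side. The maps $F$ and $G$ are affine, and the feasible set is $\Omega=\{x\in X:G(x)\le0\}$.

A point $x_0\in\Omega$ is *l-minimal* if $x\in\Omega$ and $F(x)\le^lF(x_0)$ imply $F(x)\sim^lF(x_0)$. It is *weakly l-minimal* if no $x\in\Omega$ satisfies $F(x)\ll^lF(x_0)$. For compact values this agrees with [5, Definition 2.3]. *Slater's condition* says that some $x\in X$ satisfies every constraint with $\ll^l$.

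Let $\mathcal L_+(Z,Y)$ be the set of continuous linear maps that send nonnegative functions into $K$. The Lagrangian is

$$L(x,h)=F(x)+h(G(x)),\qquad (x,h)\in X\times\mathcal L_+(Z,Y).$$

**Definition 2.1.** A map $h\in\mathcal L_+(Z,Y)$ is a *multiplier* for $x_0\in\Omega$ if $h(G(x_0))=0$ and $x_0$ is weakly l-minimal for $L(\cdot,h)$ on $X$. We say that $h$ is

(a) *finitely supported* if $h(\zeta)$ depends only on the values of $\zeta$ on a fixed finite subset of $\Delta$;

(b) *computable* if an algorithm approximates $h(\zeta)$ to any prescribed precision whenever the components of $\zeta$ are given in the form $f_P-f_{P'}$ with rational polytopes.

For (LSP), the multiplier rule of Hernández and Rodríguez-Marín reads as follows.

**Theorem 2.2** ([5, Theorem 4.2]). *Assume Slater's condition. If $x_0$ is weakly l-minimal and $F(x_0)\subset y_0+K$ for some $y_0\in F(x_0)$, then $x_0$ has a multiplier.*

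Let $\mathcal D_d$ be the linear space of functions $u=f_A-f_B$ on $\mathbb R^d$ with $A,B\in\mathcal K_d$. Its norm $\|u\|$ is the least possible value of $\max(\|A\|,\|B\|)$, which exists by Blaschke's theorem.

**Lemma 2.3.** *The following statements hold in $\mathcal D_d$.*

(i) *$u$ is Lipschitz with constant $2\|u\|$, and $\|u\circ T\|\le|T|\,\|u\|$.*

(ii) *$u^+=\max(u,0)$ belongs to $\mathcal D_d$, and $\|u^+\|\le\|u\|$.*

(iii) *If $\sum_\nu\|u_\nu\|<\infty$, then $\sum_\nu u_\nu\in\mathcal D_d$, with norm at most $\sum_\nu\|u_\nu\|$.*

*Proof.* Statement (i) follows from the properties of $f_A$. For (ii), observe that $(f_A-f_B)^+=f_A-f_{\operatorname{conv}(A\cup B)}$. For (iii), take the infinite Minkowski sums of the sets that represent the $u_\nu$. □

## 3 Duality in the Plane

In this section $m=2$, so $\Delta$ is a segment. Let $W\subset\Delta$ consist of its endpoints and of the breakpoints of the functions $f_B$, where $B$ runs over the polygons in the data of (LSP).

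**Theorem 3.1 (Exact Duality).** *Let $m=2$ and $x_0\in\Omega$.*

(i) *$x_0$ is weakly l-minimal if and only if it has a multiplier of the form $h(\zeta)=\big(\sum_{i}\sum_{w\in W}\mu_{iw}\zeta_i(w)\big)e$ with rational $\mu_{iw}\ge0$.*

(ii) *$x_0$ is l-minimal if and only if it has such a multiplier for which it is l-minimal for $L(\cdot,h)$ on $X$.*

*Moreover, the solvability of a linear system in $\mathbb R^2$, and both kinds of minimality of a tuple of rational polygons, are decidable in polynomial time.*

*Proof.* Put $\xi(x)=(f_{A_j}(w))_{j\le n,\,w\in W}$. A concave piecewise affine function on $\Delta$ equals $f_P$ for some polygon $P$. Hence $\xi(X)$ is the rational polyhedral cone of those vectors whose $n$ piecewise affine interpolants are concave. For $\xi\in\xi(X)$, let $x^\xi$ be a tuple of polygons that realizes these interpolants.

For $w\in W$, the numbers $\Phi_w=f_{F(x)}(w)$ and $G_i(x)(w)$ are rational affine functions of $\xi(x)$. The functions $f_{F(x^\xi)}$ and $G_i(x^\xi)$ are affine between consecutive points of $W$. Therefore $\xi(\Omega)$ is the polyhedron cut out of $\xi(X)$ by the inequalities $G_i(x)(w)\le0$, $w\in W$. By concavity, $F(x^{\xi(x)})\le^lF(x)$.

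It follows that $x_0$ is weakly l-minimal exactly when $\xi(x_0)$ is weakly efficient for $\Phi$ on $\xi(\Omega)$. It is l-minimal exactly when $\xi(x_0)$ is efficient and $f_{F(x_0)}$ equals its own interpolant. Solvability, weak efficiency and efficiency are tested by linear programs of polynomial size. This proves the last assertion.

Let $x_0$ be weakly l-minimal. Then $\xi(x_0)$ minimizes $\sum_w\lambda_w\Phi_w$ on $\xi(\Omega)$ for some probability vector $\lambda$. If $x_0$ is l-minimal, all $\lambda_w$ can be taken positive, because every efficient point of a linear vector problem minimizes a positively weighted sum [7]. Linear programming duality gives $\mu_{iw}\ge0$ such that the map $h$ in (i) satisfies $h(G(x_0))=0$ and

$$\sum_{w\in W}\lambda_wf_{L(x,h)}(w)\ge\sum_{w\in W}\lambda_wf_{F(x_0)}(w)\qquad(x\in X).\tag{3.1}$$

The optimality conditions for $(\lambda,\mu)$ are rational and depend on $x_0$ only through the set of active constraints. So $\mu$ can be chosen rational.

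Inequality (3.1) excludes $L(x,h)\ll^lF(x_0)$. If $x_0$ is l-minimal and $L(x,h)\le^lF(x_0)$, then (3.1) forces equality of the two functions on $W$, and concavity gives $F(x_0)\le^lL(x,h)$. The converse implications hold because $L(x,h)\le^lF(x)$ for $x\in\Omega$. □

The proof rests on a linear interpolation operator that preserves concavity. The rest of the paper shows that no effective finite reduction can replace it when $m\ge3$.

## 4 Changes of Variable and Arrays

From now on $m\ge3$ and $d=m-1$. All constructions are effective, and all constants denoted by $c$ are rational and can be computed from the data. An inequality between functions of $w$ holds *with error* $\tau\ge0$ if it holds after $\tau|w|$ is added to its larger side.

A *local system* is a finite list of inequalities

$$\sum_ja_jf_{A_j}\le b\quad\text{on }Q.$$

In each of them the $a_j$ are rational, $b$ is a rational linear form and $Q\subset K$ is a rational polyhedral cone. Let $\rho_Q$ be the $\ell_1$ distance to $Q$. By the minimax theorem, $\rho_Q=-f_P$, where $P$ is the intersection of $[-1,1]^m$ with the positive dual cone of $Q$. Hence, for rational $N\ge0$, the inequalities

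$$\sum_ja_jf_{A_j}\le b+N\rho_Q\quad\text{on }K\tag{4.1}$$

form a linear system, and its solutions solve the local system. In the other direction, Lemma 2.3(i) gives, for $u\in\mathcal D_m$,

$$u\le0\text{ on }Q\ \text{ and }\ 2\|u\|\le N\quad\Longrightarrow\quad u\le N\rho_Q\text{ on }\mathbb R^m.\tag{4.2}$$

A local inequality compares functions at one and the same point. The next lemma compares them at different points.

**Lemma 4.1.** *Let $M,M'$ be rational $m\times d$ matrices of rank $d$ with positive entries. There are a constant $c$ and a local system, with all $b=0$, in $A$, $B$ and auxiliary unknowns, with the following properties.*

(i) *If the system holds with error $\tau$, then $f_A\circ M\le f_B\circ M'$ holds on $\mathbb R^d_+$ with error $c\tau$.*

(ii) *If $f_A\circ M\le f_B\circ M'$ on $\mathbb R^d_+$, then the system holds for some auxiliary sets of norm at most $c\|A\|$.*

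*Proof.* Let $v_i$ and $v_i'$ be the columns of $M$ and $M'$. Choose a rational matrix $M''$, entrywise larger than $M$, whose columns $v_i''$ satisfy

$$\det(v''_1,\dots,v''_i,v_i,\dots,v_d)\ne0,\qquad\det(v'_1,\dots,v'_i,v''_i,\dots,v''_d)\ne0\qquad(1\le i\le d).$$

This is possible because each determinant is a nonzero polynomial in the entries of $M''$. Choose an integer $\lambda$ such that $\lambda M'$ is entrywise larger than $M''$.

Replacing one column at a time, we pass from $M_0=M$ to $M_d=M''$ and then to $M_{2d}=\lambda M'$. Each $M_\nu$ arises from $M_{\nu-1}$ by adding a vector $p_\nu\in K$ to one column. The columns of $M_{\nu-1}$ and $p_\nu$ form a basis of $\mathbb R^m$.

Let $g_1,\dots,g_{2d}$ be the functions $f$ of the auxiliary sets, and put $g_0=f_A$ and $g_{2d+1}=\lambda^{-1}f_B$. The system is

$$g_\nu\le g_{\nu+1}\ \text{ on }M_\nu\mathbb R^d_+\quad(0\le\nu\le2d),\qquad 0\le g_\nu\ \text{ on }\mathbb R_+p_\nu\quad(1\le\nu\le2d).$$

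Suppose that it holds and that step $\nu$ changes column $i$. For $w\in\mathbb R^d_+$, superadditivity gives

$$g_\nu(M_\nu w)\ge g_\nu(M_{\nu-1}w)+w_ig_\nu(p_\nu)\ge g_{\nu-1}(M_{\nu-1}w).$$

Consequently $f_A(Mw)\le g_{2d}(M_{2d}w)\le f_B(M'w)$. If the system holds with error $\tau$, each step loses at most a fixed multiple of $\tau|w|$. This proves (i).

For (ii), define $\Pi_\nu:\mathbb R^m\to\mathbb R^d$ by $\Pi_\nu M_{\nu-1}=\mathrm{id}$ and $\Pi_\nu p_\nu=0$. Then also $\Pi_\nu M_\nu=\mathrm{id}$. The functions $g_\nu=f_A\circ M\Pi_\nu$ come from linear images of $A$ and solve the system. □

Let $J$ be the $m\times d$ matrix with columns $e+e_1,\dots,e+e_d$. It has the left inverse $\Pi(w)=(w_i-w_m)_{i\le d}$. The projection announced in the introduction is

$$\pi(y)=J^\top y=\big(y_i+y_1+\dots+y_m\big)_{i\le d}.$$

Thus $f_{\pi(A)}=f_A\circ J$. Every $B\in\mathcal K_d$ equals $\pi(\Pi^\top B)$, and $\|\Pi^\top B\|\le d\|B\|$.

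A *functional system* in unknowns $u_j\in\mathcal D_d$ is a finite list of inequalities

$$\sum_\nu a_\nu u_{j_\nu}(T_\nu w)\le b(w),$$

each imposed either on $\mathbb R^d_+$ or on the ray $\mathbb R_+e$. Here the $a_\nu$ are rational, $b$ is a rational linear form, and the $T_\nu$ are invertible rational matrices with nonnegative entries.

**Lemma 4.2.** *From a functional system one can construct a constant $c$ and a local system whose unknowns are two sets $A_j,A_j'$ for each $u_j$, together with auxiliary sets. It consists of one principal inequality for each given inequality, and of further inequalities with $b=0$. With $u_j=(f_{A_j}-f_{A'_j})\circ J$, the following statements hold.*

(i) *If the local system holds with error $\tau$, then the functional system holds with error $c\tau$.*

(ii) *For arbitrary $A_j,A'_j$ of norm at most $R$, there are auxiliary sets of norm at most $cR$ for which the further inequalities hold and each principal inequality, composed with $J$, is the corresponding given inequality.*

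*Proof.* Let $T$ be a matrix that occurs in the system. Then $JT$ has rank $d$ and positive entries. For each $A$ among the $A_j,A_j'$, introduce an unknown $A[T]$. Use Lemma 4.1 twice to impose $f_{A[T]}\circ J=f_A\circ JT$ on $\mathbb R^d_+$. These are the further inequalities. The principal inequalities are

$$\sum_\nu a_\nu\big(f_{A_{j_\nu}[T_\nu]}-f_{A'_{j_\nu}[T_\nu]}\big)\le b\circ\Pi$$

on $J\mathbb R^d_+$ or on $\mathbb R_+Je$, as the case may be. Statement (i) follows from Lemma 4.1(i). For (ii), take $f_{A[T]}=f_A\circ JT\Pi$ and apply Lemma 4.1(ii). □

We next store infinitely many numbers in one function. Let $k=2d+1$, and let $T_1,\dots,T_k$ now denote the following diagonal $d\times d$ matrices. For $i\le d-1$, the matrices $T_{2i-1}$ and $T_{2i}$ multiply the $i$th coordinate by $5/2$ and by $5$. The last three multiply the first coordinate by $3$, $7$ and $11$. For $\alpha\in\mathbb N^k$ put

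$$T^\alpha=T_1^{\alpha_1}\cdots T_k^{\alpha_k},\qquad T^\alpha e=(t_\alpha,1),\qquad\varepsilon=\tfrac1{500},\qquad\Lambda=2\varepsilon^{-2}.$$

An *array* is a real function on $\mathbb N^k$. The array of $u\in\mathcal D_d$ is

$$\hat u(\alpha)=\varepsilon^{-|\alpha|}u(t_\alpha,1).$$

Since $|T^\alpha e|\le d\,11^{|\alpha|}$, we have

$$|\hat u(\alpha)|\le2d\|u\|\Lambda^{|\alpha|}.\tag{4.3}$$

For $(t,s)\in\mathbb R^{d-1}\times\mathbb R$, let $\chi_\alpha(t,s)=\big(s-2\cdot11^{|\alpha|}\,|t-st_\alpha|\big)^+$.

**Lemma 4.3.** *The number $\chi_\alpha(t_\beta,1)$ is $1$ if $\beta=\alpha$ and $0$ otherwise. Every array $U$ with $|U(\alpha)|\le R\,2^{|\alpha|}$ equals $\hat u$ for some $u\in\mathcal D_d$ with $\|u\|\le2^{k+1}dR$.*

*Proof.* Let $\beta\ne\alpha$. By unique factorization, $t_\alpha$ and $t_\beta$ differ in some coordinate, where they take values $\xi$ and $\xi'$. Each of these values is a dyadic rational that is at least as large as its denominator. If $\xi'\ge2\xi$, then $|\xi-\xi'|\ge1$. Otherwise both denominators are at most $2\xi$, and $|\xi-\xi'|\ge1/(2\xi)$. As $\xi\le11^{|\alpha|}$, the first assertion follows.

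Lemma 2.3 gives $\|\chi_\alpha\|\le2d\cdot121^{|\alpha|}$. Therefore $u=\sum_\alpha\varepsilon^{|\alpha|}U(\alpha)\chi_\alpha$ has norm at most $2dR\sum_\alpha2^{-|\alpha|}=2^{k+1}dR$, and $\hat u=U$. □

For $I\subset\{1,\dots,k\}$, let $\mathbb N^I$ be the set of those $\alpha\in\mathbb N^k$ that vanish outside $I$. An *array inequality* is a condition

$$\sum_\nu a_\nu\hat u_{j_\nu}(\alpha+\beta_\nu)\le a\quad\text{for all }\alpha\in\mathbb N^I,\tag{4.4}$$

with rational coefficients and $\beta_\nu\in\mathbb N^k$, where $a=0$ unless $I=\emptyset$. Put

$$v(w)=\sum_\nu a_\nu\varepsilon^{-|\beta_\nu|}u_{j_\nu}(T^{\beta_\nu}w)-aw_d.$$

For $\alpha\in\mathbb N^I$, the number $\hat v(\alpha)$ is the left side of (4.4) minus the right side. We translate (4.4) into the following functional system, with a new unknown $\sigma$:

$$v\le\sigma\ \text{ on }\mathbb R^d_+,\qquad\varepsilon\,\sigma\circ T_i\le\sigma\ \text{ on }\mathbb R^d_+\ \ (i\in I),\qquad\sigma(e)\le0.\tag{4.5}$$

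**Lemma 4.4.** *Let $v\in\mathcal D_d$ be arbitrary.*

(i) *If (4.5) holds with error $\tau$, then $\hat v(\alpha)\le2d\tau\Lambda^{|\alpha|}$ for $\alpha\in\mathbb N^I$.*

(ii) *If $\hat v\le0$ on $\mathbb N^I$, then (4.5) has a solution with $\|\sigma\|\le2^k\|v\|$.*

*Proof.* (i) We have $\sigma(e)\le d\tau$ and, for $i\in I$,

$$\sigma(T_iT^\alpha e)\le\varepsilon^{-1}\big(\sigma(T^\alpha e)+d\tau11^{|\alpha|}\big).$$

By induction, $\sigma(T^\alpha e)\le d\tau(2/\varepsilon)^{|\alpha|}$ on $\mathbb N^I$. Hence $v(T^\alpha e)\le2d\tau(2/\varepsilon)^{|\alpha|}$ there.

(ii) Take $\sigma=\sum_{\alpha\in\mathbb N^I}\varepsilon^{|\alpha|}\,v^+\circ T^\alpha$. Lemma 2.3 gives the bound on its norm. All terms are nonnegative and vanish at $e$. The term with $\alpha=0$ is $v^+$, and $\varepsilon\,\sigma\circ T_i$ is the sum of the terms with $\alpha_i\ge1$. □

Lastly we recall counter machines. Such a machine has finitely many states $q$, and its configurations are the pairs $\gamma=(q,\alpha)$ with $\alpha\in\mathbb N^k$. In each state it halts, or increases one counter by one, or tests one counter and decreases it by one if it is positive. The next state is determined by the current state and by the result of the test. These machines can carry out any algorithm, and any number of working counters can be simulated by two without affecting the remaining counters [17, Chapters 11 and 14].

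The transitions $\gamma\to\gamma'$ of a machine fall into finitely many families

$$(q,\alpha+\beta)\to(q',\alpha+\beta'),\qquad\alpha\in\mathbb N^I.$$

A real function of configurations is a finite list of arrays, one for each state. So a homogeneous linear inequality imposed on all transitions, with rational coefficients that depend only on the state, is a finite list of array inequalities.

## 5 A Representation Theorem

We identify a tuple $(B_1,\dots,B_p)\in\mathcal K_d^p$, up to $\sim^l$, with $(f_{B_1},\dots,f_{B_p})\in\mathcal C(\Delta_d)^p$. Convex combinations then correspond to Minkowski combinations. Let $\mathcal B_R\subset\mathcal C(\Delta_d)^p$ be the compact convex set obtained from the tuples with all $\|B_j\|\le R$.

**Definition 5.1.** A family $\mathcal A\subset\mathcal C(\Delta_d)^p$ is *effectively compact* if $\mathcal A=\mathcal B_R\setminus\bigcup_lO_l$ for an integer $R\ge1$ and a computable sequence of open balls $O_l$. The centers are given by rational polytopes, and the radii are rational and may be zero. A *description* of $\mathcal A$ consists of $R$ and a program for this sequence.

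We shall use the following observation twice. Consider a function on tuples of sets that has a known Lipschitz constant for the Hausdorff distance and can be computed on rational polytopes. Its minimum over the tuples of norm at most $R$ can be computed to any precision, since polytopes with vertices in a fine grid form a finite net. In particular, if this minimum is positive, an algorithm eventually detects it.

A *test* is a function $\ell(u)=a_0+\sum_\nu a_\nu u_{j_\nu}(\omega_\nu)$ on $\mathcal C(\Delta_d)^p$, with finitely many rational coefficients and rational points $\omega_\nu\in\Delta_d$.

**Lemma 5.2.** (i) *If $(\ell_l)$ is a computable sequence of tests, then $\{u\in\mathcal B_R:\ell_l(u)\le0\text{ for all }l\}$ is convex and effectively compact.*

(ii) *Let $\mathcal A$ be convex and effectively compact, and let $\Delta'$ be a computable dense sequence of rational points of $\Delta_d$. From a description of $\mathcal A$ one can compute a sequence of tests, with points in $\Delta'$, such that $\mathcal A=\{u\in\mathcal C(\Delta_d)^p:\ell_l(u)\le0\text{ for all }l\}$.*

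*Proof.* (i) List the balls, with center $u$ and radius $\delta$, for which one of the tests satisfies $\ell_l(u)>\delta\sum_\nu|a_\nu|$.

(ii) Let $O_i$ have center $z_i$ and radius $\delta_i$. By compactness, a test $\ell$ is negative on $\mathcal A$ if and only if, for some $l$, the function

$$u\mapsto\max\big(-\ell(u),\ \delta_1-\|u-z_1\|_\infty,\ \dots,\ \delta_l-\|u-z_l\|_\infty\big)$$

has a positive minimum on $\mathcal B_R$. Hence we can enumerate the tests with points in $\Delta'$ that are negative on $\mathcal A$.

Let $u\notin\mathcal A$. The topology of pointwise convergence on $\Delta'$ is Hausdorff and locally convex, and $\mathcal A$ is compact and convex in it. So a finite combination of evaluations separates $u$ strongly from $\mathcal A$. Since $\mathcal A$ is bounded, the coefficients can be made rational. Thus one of the enumerated tests is positive at $u$. If $\mathcal A$ is empty, the constant test $1$ is among them. □

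**Theorem 5.3 (Representation).** *Let $m\ge3$, $p\ge1$ and $\mathcal A\subset\mathcal C(\Delta_{m-1})^p$. The following statements are equivalent.*

(a) *$\mathcal A$ is convex and effectively compact.*

(b) *There are a linear system in $\mathbb R^m$, with $n\ge p$ unknowns, and a positive integer $R^*$ such that, up to $\sim^l$,*

$$\mathcal A=\{(\pi(A_1),\dots,\pi(A_p)):(A_1,\dots,A_n)\text{ is a solution with all }\|A_j\|\le R^*\}.$$

*If (a) holds, the system and $R^*$ can be computed from a description of $\mathcal A$, in such a way that every solution, whatever its norm, gives a member of $\mathcal A$.*

*Proof.* Assume (b). Then $\mathcal A$ is a convex and compact subset of $\mathcal B_{(m+1)R^*}$. The closed ball with center $z$ and radius $\delta$ misses $\mathcal A$ exactly when

$$x\mapsto\max\Big(\max_{i}\max_{w\in\Delta}G_i(x)(w),\ \big\|(f_{\pi(A_j)})_{j\le p}-z\big\|_\infty-\delta\Big)$$

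has a positive minimum over the tuples of norm at most $R^*$. These balls can be enumerated, which gives (a).

Now assume (a), with $\mathcal A\subset\mathcal B_R$. We construct a functional system whose first unknowns are $u_1,\dots,u_p$.

*Step 1: reading the functions $u_j$.* For $j\le p$, introduce an unknown $g_j$ and impose on $\mathbb R^d_+$ the equations

$$\begin{aligned}g_j(w_1,\dots,w_{d-1},w_1+\dots+w_d)&=u_j(w),\\ g_j(t+2se_i,s)&=\varepsilon^2g_j(t,s)\qquad(i\le d-1).\end{aligned}\tag{5.1}$$

Let $I_0=\{1,\dots,2d-2\}$. For $\alpha\in\mathbb N^{I_0}$, write $t_\alpha=2z_\alpha+r_\alpha$ with $z_\alpha\in\mathbb N^{d-1}$ and $r_\alpha\in[0,2)^{d-1}$. Call $\alpha$ an *address* if $|r_\alpha|\le1$, and in that case put $\omega_\alpha=(r_\alpha,1-|r_\alpha|)\in\Delta_d$. By (5.1), every address satisfies

$$\hat g_j(\alpha)=\varepsilon^{2|z_\alpha|-|\alpha|}\,u_j(\omega_\alpha).\tag{5.2}$$

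The powers of $5$ run through all residues modulo $2^{a+1}$ that are congruent to $1$ modulo $4$. So, for fixed $a\ge1$, the numbers $(5/2)^a5^b$ with $b\in\mathbb N$ form a grid of mesh $2^{2-a}$ modulo $2$. The coordinates of $t_\alpha$ can be chosen independently. Therefore the points $\omega_\alpha$ are dense in $\Delta_d$.

Apply Lemma 5.2(ii) with these points, substitute (5.2) and clear denominators. We obtain a computable sequence of inequalities

$$n_0+\sum_\nu n_\nu\,\hat g_{j_\nu}(\alpha_\nu)\le0,\tag{5.3}$$

with integer coefficients and addresses $\alpha_\nu$. Given (5.1), they all hold if and only if $(u_1,\dots,u_p)$, restricted to $\Delta_d$, belongs to $\mathcal A$.

*Step 2: checking the inequalities (5.3).* Introduce arrays $D_0,\dots,D_p$. Impose $D_0(0)=1$ and $D_0(\alpha+e_i)=D_0(\alpha)$ for all $i$ and $\alpha$. For $j\ge1$, impose $D_j=\hat g_j$ on $\mathbb N^{I_0}$, and $D_j(\alpha+e_i)=D_j(\alpha)$ for $i\notin I_0$ and all $\alpha$. Thus $D_0=1$, and $D_j(\alpha)$ is the value of $\hat g_j$ at the part of $\alpha$ held in the counters of $I_0$.

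Choose a counter machine that uses counter $k-2$ as a clock and the last two counters for work. Some of its states carry a mark, which is either $(\pm,j)$ with $0\le j\le p$, or the word *check*. The marked states increase the clock, and no other state changes it.

The machine starts in a configuration $\gamma_0$ with all counters zero, and treats the inequalities (5.3) one after another. For each term it places $\alpha_\nu$ in the counters of $I_0$ and passes $|n_\nu|$ times through a state marked $(\operatorname{sign}n_\nu,j_\nu)$. It treats $n_0$ in the same way with $j=0$. At the end of each inequality it passes once through a check state. The run $\gamma_0,\gamma_1,\dots$ is deterministic and its clock is unbounded, so no configuration is repeated.

Put $\delta(q,\alpha)=\pm D_j(\alpha)$ if $q$ is marked $(\pm,j)$, and $\delta(q,\alpha)=0$ otherwise. Introduce functions $U,H$ of configurations. Impose $H(\gamma_0)\le0\le U(\gamma_0)$ and, on every transition $\gamma\to\gamma'$,

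$$\begin{aligned}&H(\gamma')\le2H(\gamma),\\ &U(\gamma)+\delta(\gamma)\le U(\gamma')+H(\gamma)&&\text{if the state of $\gamma$ is not a check,}\\ &U(\gamma)\le H(\gamma)\ \text{ and }\ 0\le U(\gamma')+H(\gamma)&&\text{if it is a check.}\end{aligned}\tag{5.4}$$

All conditions of this step are array inequalities. Represent each new array by a new unknown of $\mathcal D_d$, and translate each inequality by (4.5). Together with (5.1), this is our functional system. Apply Lemma 4.2 to it, setting $A_j'=\{0\}$ for $j\le p$, so that $u_j=f_{\pi(A_j)}$. Finally pass to the linear system (4.1), with $N$ to be fixed in Step 4.

*Step 3: every solution gives a member of $\mathcal A$.* By Lemmas 4.2(i) and 4.4(i) with $\tau=0$, a solution satisfies (5.1) and all conditions of Step 2. Define $s_0=0$. Put $s_{\nu+1}=0$ if the state of $\gamma_\nu$ is a check, and $s_{\nu+1}=s_\nu+\delta(\gamma_\nu)$ otherwise. At the $l$th check, $s_\nu$ is the left side of the $l$th inequality (5.3).

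By induction, (5.4) gives $H(\gamma_\nu)\le0$ and $s_\nu\le U(\gamma_\nu)$. At a check we get $s_\nu\le U(\gamma_\nu)\le H(\gamma_\nu)\le0$. So all inequalities (5.3) hold, and $(\pi(A_1),\dots,\pi(A_p))\in\mathcal A$.

*Step 4: every member of $\mathcal A$ comes from a solution.* Represent the member by sets $B_j$ with $\|B_j\|\le R$. Put $u_j=f_{B_j}$ and $A_j=\Pi^\top B_j$. Define

$$\kappa(t,s)=2R\Big(s-\max_i|t_i-s/2|\Big)^+,$$

$$\bar u_j(t,s)=\max\Big(-\kappa(t,s),\ \min\big(u_j(t,s-\textstyle\sum_it_i),\ \kappa(t,s)\big)\Big),$$

$$g_j(t,s)=\sum_{z\in\mathbb N^{d-1}}\varepsilon^{2|z|}\,\bar u_j(t-2sz,s).$$

The map $(t,s)\mapsto(t-2sz,s)$ has norm $1+2|z|$. By Lemma 2.3, $g_j\in\mathcal D_d$ and $\|g_j\|\le cR$.

The function $\bar u_j$ vanishes unless $-s/2<t_i<3s/2$ for all $i$. If $t\ge0$ and $|t|\le s$, only the term $z=0$ contributes, and $\kappa(t,s)\ge Rs\ge|u_j(t,s-|t|)|$. This gives the first equation of (5.1). In the sum for $g_j(t+2se_i,s)$ with $(t,s)\ge0$, the terms with $z_i=0$ vanish. This gives the second.

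At $(t_\alpha,1)$ at most one term is nonzero, and its index satisfies $2|z|\ge|t_\alpha|-2d\ge|\alpha|-2d$. Hence $|\hat g_j|\le R'$, where $R'=2R\varepsilon^{-2d}$. The arrays $D_j$ determined in Step 2 obey the same bound.

On the run, put $U(\gamma_\nu)=s_\nu$ and $H(\gamma_\nu)=0$. At every other configuration, put $U(q,\alpha)=0$ and $H(q,\alpha)=3R'2^{|\alpha|}$. The clock counts the marked states already passed, so $|U(q,\alpha)|\le R'|\alpha|\le R'2^{|\alpha|}$. For $\gamma$ on the run, (5.4) holds because the inequalities (5.3) are true. For other $\gamma$, it holds by these bounds, since a transition increases $|\alpha|$ by at most one.

Lemmas 4.3, 4.4(ii) and 4.2(ii) now give a solution of the local system. Its norms are bounded by a computable integer $R^*$ that does not depend on the member of $\mathcal A$. By (4.2), we can compute $N$ such that all these solutions satisfy the inequalities (4.1), even on the whole of $\mathbb R^m$. □

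In particular, take any set optimization problem in $\mathbb R^{m-1}$ whose feasible values form a convex and effectively compact family. Up to $\sim^l$, it has the same values, and so the same optimal values, as the problem of optimizing $\pi(A_1)$ subject to a linear system.

We recall that there are disjoint recursively enumerable sets $S_0,S_1$ of positive integers that are *recursively inseparable*: no decidable set contains $S_1$ and misses $S_0$ [18].

**Corollary 5.4.** *Let $m\ge3$.*

(i) *No algorithm decides whether a linear system in $\mathbb R^m$ has a solution. The same holds when $K$ is replaced by any fixed closed pointed convex cone, including $\{0\}$.*

(ii) *Some solvable linear system has no solution consisting of polytopes.*

(iii) *Some solvable linear system has no solution for which $f_{A_1}$ can be computed, to any precision, at the rational points of $K$.*

*Proof.* (i) Given a Turing machine, let $\mathcal A=\mathcal B_1$ if it never halts, and $\mathcal A=\emptyset$ otherwise. A description is obtained by listing empty balls while the machine runs, and large balls once it halts. The system of Theorem 5.3 is solvable exactly when the machine never halts.

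The solutions from Step 4 satisfy the inequalities on all of $\mathbb R^m$, that is, for the cone $\{0\}$. So the same equivalence holds for every cone contained in $K$. The dual of a closed pointed convex cone has interior points, so a rational change of coordinates takes the cone into $K$.

(ii) By Lemma 5.2(i), the family whose only member is the Euclidean unit ball of $\mathbb R^d$ is effectively compact. This ball is not equivalent to a polytope.

(iii) For $B\in\mathcal K_d$, put $\varphi(t)=f_B(te_1+e_2)$ and $b_l=4^l\big(2\varphi(l)-\varphi(l-1)-\varphi(l+1)\big)$. Let $S_0,S_1$ be recursively inseparable. Let $\mathcal A\subset\mathcal B_1$ be defined by $b_l=0$ for $l\in S_0$ and $b_l=1$ for $l\in S_1$. It contains the sum of segments $\sum_{l\in S_1}4^{-l}[0,e_1-le_2]$, and Lemma 5.2(i) applies to it. If $f_{A_1}$ were computable for a solution of the corresponding system, the numbers $b_l$ of $\pi(A_1)$ would separate $S_0$ from $S_1$ effectively. □

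**Remark 5.5.** Suppose that terms $h(A_j)$, with rational $h\in\mathcal L_+(Y,Y)$, are admitted in the constraints. Then functional systems in dimension $d$ can be written directly as systems for subsets of $\mathbb R^d$, and Lemmas 4.1 and 4.2 are not needed. Theorem 5.3 then holds in $\mathbb R^d$ for every $d\ge2$, with $\pi$ replaced by the identity. With such terms, solvability is undecidable already in the plane.

## 6 The Lagrange Multiplier Rule

The systems of Section 5 encode equations and need not satisfy Slater's condition. We now use the error estimates of Section 4 to show that the obstruction persists under all the hypotheses of Theorem 2.2.

**Theorem 6.1.** *Let $m\ge3$. From programs for two recursively enumerable sets $S_0,S_1\subset\mathbb N$ one can construct a problem (LSP) in $\mathbb R^m$ that satisfies Slater's condition, in which $x_0=(\{0\},\dots,\{0\})$ is feasible and $F(x_0)=\{0\}$, and for which the following statements hold.*

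(i) *$x_0$ is weakly l-minimal if and only if $S_0\cap S_1=\emptyset$.*

(ii) *If $S_0$ and $S_1$ are disjoint and recursively inseparable, then $x_0$ has a multiplier, but no multiplier for $x_0$ is finitely supported or computable.*

*Proof.* *Step 1: the problem.* Choose a counter machine with two distinguished states $q_0,q_1$ such that the run from $(q_i,le_1)$ halts exactly when $l\in S_i$. Put $\theta=1/(2\Lambda)$. For a function $U$ of configurations and an array $V$, write $V_l=V(le_1)$ and consider the array inequalities

$$U(\gamma)\le\theta U(\gamma')\quad\text{for every transition }\gamma\to\gamma',\tag{6.1}$$

$$V_l\le\theta V_{l+1}+U(q_0,le_1)\quad(l\in\mathbb N),\tag{6.2}$$

$$V_l\le\theta V_{l+1}+U(q_1,le_1)\quad(l\in\mathbb N).\tag{6.3}$$

By (4.5) and Lemma 4.2, they translate into a local system of inequalities $\Gamma_i\le0$ on $Q_i$. Each $\Gamma_i$ is a linear combination of the functions $f$ of the unknown sets. By Lemmas 4.2(i) and 4.4(i), there is a constant $c>0$ with the following property: if the local system holds with error $\tau$, then the instance of (6.1)–(6.3) with index $\alpha$ is violated by at most $c\tau\Lambda^{|\alpha|}$.

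Let $A,A'$ be the sets that represent $V$. Put $w_*=Je$ and $Q_*=\mathbb R_+w_*$. Then $V_0=f_A(w_*)-f_{A'}(w_*)$. Add two unknowns $A_0$ and $E$. The objective is $F(x)=A_0$, and the constraints, all imposed on $K$, are

$$\Gamma_i\le f_E+\rho_{Q_i}\ \text{ for all }i,\qquad0\le f_E,\qquad6c\,f_E-f_A+f_{A'}\le f_{A_0}+\rho_{Q_*}.\tag{6.4}$$

The point $x_0$ is feasible. Taking $E=\{e\}$, $A_0=\{(6c+1)e\}$ and all other sets equal to $\{0\}$ shows that Slater's condition holds.

*Step 2: if $S_0\cap S_1=\emptyset$, then $x_0$ is weakly l-minimal.* Let $x$ be feasible and put $\tau=\max_\Delta f_E\ge0$. The local system holds with error $\tau$. Since $w_*-w\in K$ for $w\in\Delta$, superadditivity and $f_E\ge0$ give $\tau\le f_E(w_*)$.

Fix $l$. For at least one $i\in\{0,1\}$, the run $\gamma_0,\gamma_1,\dots$ from $(q_i,le_1)$ is infinite. The counters of $\gamma_\nu$ sum to at most $l+\nu$. Iterating (6.1), we obtain

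$$U(q_i,le_1)\le\theta^\nu U(\gamma_\nu)+\sum_{j<\nu}\theta^jc\tau\Lambda^{l+j}.$$

The first term tends to zero by (4.3). Hence $U(q_i,le_1)\le2c\tau\Lambda^l$, and (6.2) or (6.3) gives

$$V_l\le\theta V_{l+1}+3c\tau\Lambda^l.$$

This holds for every $l$. Iterating again and using (4.3), we find $V_0\le6c\tau$. The last constraint of (6.4), evaluated at $w_*$, now gives $f_{A_0}(w_*)\ge0$. So $F(x)\ll^l\{0\}$ is impossible.

*Step 3: points with a prescribed residual.* Let $i_0$ be the index of the principal inequality that comes from the condition $v\le\sigma$ in the translation of (6.2). Let $\zeta_l\in Z$ have component $\varepsilon^l\chi_{le_1}\circ\Pi$ at $i_0$, and zero components elsewhere. A representation of $\zeta_l$ by rational polytopes can be computed from $l$.

Fix $l$ and $\lambda\in\{-1,0,1\}$. Suppose that $U$ and $V$ have finite support and satisfy (6.1)–(6.3) after $\lambda$ has been added to the right side of the $l$th instance of (6.2). We claim that there are $\eta>0$ and $x\in X$ with

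$$F(x)=\{-\eta V_0\,e/|w_*|\},\qquad G(x)\le\eta\lambda\zeta_l.\tag{6.5}$$

Indeed, represent the arrays by Lemma 4.3 and apply Lemma 4.4(ii). For (6.2), apply it to $v-\lambda\varepsilon^l\chi_{le_1}$ in place of $v$. Lemma 4.2(ii) then gives sets with $\Gamma_i\le\lambda(\zeta_l)_i$ on $Q_i$ for all $i$. Put $E=\{0\}$ and $A_0=\{-V_0\,e/|w_*|\}$, so that $-f_A+f_{A'}=f_{A_0}$ on $Q_*$. Multiply all the sets by a sufficiently small $\eta>0$. Then (4.2), with $N=1$, yields (6.5).

If $l\in S_i$, let $U^{(i)}$ take the value $\theta^{-\nu}$ at the $\nu$th configuration of the finite run from $(q_i,le_1)$, starting with $\nu=0$, and the value zero elsewhere. It is nonnegative, satisfies (6.1), and equals $1$ at $(q_i,le_1)$. Let $V^*$ be given by $V^*_j=\theta^{l-j}$ for $0\le j\le l$, and by zero elsewhere. The claim applies in three cases:

- if $l\in S_0\cap S_1$, with $U=U^{(0)}+U^{(1)}$, $V=V^*$ and $\lambda=0$;
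- if $l\in S_0$, with $U=U^{(0)}$, $V=0$ and $\lambda=-1$;
- if $l\in S_1$, with $U=U^{(1)}$, $V=V^*$ and $\lambda=1$.

In the first case $x$ is feasible and $F(x)\ll^lF(x_0)$. Together with Step 2, this proves (i).

*Step 4: the multipliers.* Assume the hypothesis of (ii). A multiplier exists by (i) and Theorem 2.2. Let $h$ be any multiplier for $x_0$. The set $\bigcup_{x\in X}L(x,h)$ is convex. It misses $-\operatorname{int}(K)$, because $L(x_0,h)=\{0\}$ is weakly l-minimal. Hence some $w\in\Delta$ is nonnegative on it. Applying this to the points (6.5) in the second and third cases, and using the positivity of $h$, we get

$$\langle w,h(\zeta_l)\rangle\le0\quad(l\in S_0),\qquad\langle w,h(\zeta_l)\rangle\ge\theta^l/|w_*|\quad(l\in S_1).\tag{6.6}$$

The function $\chi_{le_1}(t,s)$ is nonzero only if $s>0$ and $|t_1/s-(5/2)^l|<1/2$. So at each point of $\Delta$ at most one $\zeta_l$ is nonzero. The set $S_1$ is infinite, since it is not decidable. By (6.6), $h(\zeta_l)\ne0$ for infinitely many $l$, and $h$ is not finitely supported.

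Suppose that $h$ is computable. The set of all $w\in\Delta$ that satisfy (6.6) is nonempty, compact and convex. It is defined by an enumerable list of inequalities with uniformly computable coefficients. Such a set contains a computable point [13], and we recall the argument.

If the set has two points, some coordinate ranges over an interval. Fixing a rational value in that interval lowers the dimension. After at most $m$ such steps a single point is left. To approximate it, cover $\Delta$ by finer and finer grids, and discard the cells on which one of the defining conditions is certified to fail throughout. By compactness, the diameter of the remaining part eventually falls below any prescribed precision.

For this computable $w$, calculate $\langle w,h(\zeta_l)\rangle$ within $\theta^l/(3|w_*|)$ and compare the result with $\theta^l/(2|w_*|)$. By (6.6), this decides a set that contains $S_1$ and misses $S_0$, which is a contradiction. □

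**Corollary 6.2.** *Let $m\ge3$, and consider the problems (LSP) that satisfy Slater's condition and in which $x_0=(\{0\},\dots,\{0\})$ is feasible with $F(x_0)=\{0\}$. There is no algorithm for checking finite certificates such that a problem of this class has an accepted certificate exactly when $x_0$ is weakly l-minimal. In particular, weak l-minimality is undecidable in this class.*

*Proof.* Given a Turing machine, take $S_0=S_1=\mathbb N$ if it halts, and $S_0=S_1=\emptyset$ otherwise. By Theorem 6.1(i), a search through all certificates would recognize exactly the machines that never halt. This is impossible. □

We note that Corollary 6.2 does not depend on the choice of a Lagrangian or of a dual problem.

In conclusion, for problem (LSP) the duality of linear programming holds in the plane and fails in every higher dimension. The multiplier rule of [5] remains valid there, but it cannot be made effective. We do not know whether the loss of one dimension in Theorem 5.3 is necessary.
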